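# A Sharp 2π/n Threshold for Single-Marker Rigid Body Estimation

Claude

*Autonomous unpublished manuscript*

## Application to occluded tracking and to the choice of parametrization

**Abstract** Gradient estimators of a rigid body transformation can be updated from a single marker, which makes them attractive under occlusion. We determine what they can guarantee when $n$ markers on a body at rest are seen without noise, in an arbitrary order, each infinitely often. For every non-aligned marker set, the estimator of Hersch, Billard and Bergmann converges from any rotation error below $2\pi/n$, provided that its Rodrigues vector is recentred at each step and its rotation step is small enough. This angle is optimal. On the regular $n$-gon, it is not exceeded by any continuous, coordinate-free rule that stores only a pose and locks onto a marker shown alone. With small steps, the original parametrization attains $2\pi/n-O(n^{-3})$ when the true rotation is within $2\pi/n$ of the identity, whereas Euler angles can fail from errors of order $n^{-2}$.

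**Keywords** Pose estimation · Occlusion · Basin of convergence · Cyclic monotonicity

## 1 Introduction

The pose of a rigid object is commonly recovered from markers attached to it. A closed-form solution needs three markers at once. Hersch, Billard and Bergmann [5] proposed instead to take one gradient step for each detected marker. Their Iterative Estimator of Rigid Body Transformations (IERBT) stores only the current pose and keeps working when most markers are hidden. Their convergence argument draws the markers at random, so that small steps follow the gradient of the total squared error.

Under occlusion, however, the scene decides the order. A scanning sensor, for instance, meets the markers in circular order and may stay on each of them for many steps. We ask how large an initial error can be corrected in every order, and whether a better update rule could correct more.

Earlier work covers neighbouring cases. When all markers are visible, pose observers with almost global convergence are known [7,9]. When only a rotation is unknown, one sufficiently varying direction is enough for almost global convergence [10,11]. For the full pose, gradient observers remain well defined with incomplete data [6], and Riccati observers, which also store a matrix, have local guarantees under observability conditions [4]. The closest work is that of Zhang et al. [12], who let the visible set switch and bound the error over a finite time interval. To our knowledge, neither the size of the basin under arbitrary switching nor a limit valid for a whole class of rules was known.

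We show that the answer is $2\pi/n$. In contrast to the rotation-only case, the guarantee is not almost global, and in the worst case it shrinks as markers are added. The obstruction is easy to picture. Pin a copy of a regular $n$-gon to the original at one vertex, and turn it by $2\pi/n$. The residual at one of the two adjacent vertices then points along a radius of the copy, so it gives no indication of which way to turn. The harder task is to prove that nothing goes wrong at a smaller angle, for any three-dimensional marker set and any order. For this we use Asplund's observation that a planar rotation by at most $\pi/n$ is $n$-cyclically monotone [1,2], together with Rockafellar's construction of a potential from cyclic monotonicity [8].

Section 2 describes the estimators and states the convergence result. Section 3 gives the matching impossibility result, and Section 4 shows that Euler angles are worse by a factor of order at least $n$. The proofs are in the appendices.

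## 2 Estimation from One Marker at a Time

### 2.1 Parametrization

A pose is written $Tx=Rx+t$. As in [5], the Rodrigues vector $b$ of a rotation $R_b$ is the vector part of its unit quaternion $(w,b)$, with $w=\sqrt{1-|b|^2}$.

The markers $x_1,\dots,x_n\in\mathbb R^3$ are distinct, centred and not aligned, so $n\ge3$. Their measured positions are $y_i=T^*x_i$ for a fixed unknown pose $T^*=(R^*,t^*)$. The *rotation error* $\theta\in[0,\pi]$ is the angle of $R(R^*)^{-1}$, and the *translation error* is $|t-t^*|$. Throughout,
$$\alpha=2\pi/n .$$

### 2.2 Estimation

A *schedule* is a sequence $i_0,i_1,\dots$ of marker indices. It is *fair* if every index occurs infinitely often. When marker $i$ is seen, the residual is $r=y_i-Rx_i-t$, the loss is $\ell=|r|^2/2$, and the translation becomes
$$t_+=t+\eta r,\qquad 0<\eta\le1. \tag{1}$$
We consider three *gradient versions*, which differ in how they update the rotation with a step $\gamma>0$.

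- The *original version* is the gradient step of [5], namely $b_+=b-\gamma\nabla_b\ell$.
- The *recentred version* takes the same step in Rodrigues coordinates centred at the current estimate:
$$R_+=R_{\Delta b}R,\qquad \Delta b=2\gamma\,(Rx_i)\times r. \tag{2}$$
To define it for all residuals, we shorten $\Delta b$ to length $1/2$ if it is longer.
- The *Euler version* is $\varphi_+=\varphi-\gamma\nabla_\varphi\ell$, where $R=R_z(\varphi_3)R_y(\varphi_2)R_x(\varphi_1)$ is a product of rotations about the coordinate axes.

### 2.3 Convergence

**Proposition 1** *Fix the markers, $\eta\in(0,1]$, a bound $D$ and an angle $\theta_0\in(0,\pi)$. Assume one of the following.*

*(a) The recentred version is used and $\theta_0<\alpha$.*

*(b) The original version is used, $n\ge5$, the angle of $R^*$ is at most $\alpha$, and*
$$\sin(\theta_0/4)<(\cos\alpha)^{3/2}\sin(\alpha/4). \tag{3}$$

*Then there is $\gamma_0>0$, independent of $T^*$, with the following property. For $0<\gamma<\gamma_0$, the estimate converges to $T^*$ under every fair schedule, from every start with rotation error at most $\theta_0$ and translation error at most $D$.*

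Appendix A contains the proof. Nothing is assumed about how often a marker appears or how long it stays hidden. Condition (3) allows angles up to $2\pi/n-O(n^{-3})$. If one starts from the identity, as suggested in [5], it implies the condition on $R^*$.

## 3 Occluded tracking

### 3.1 Description

One may hope to enlarge the basin with a robust loss, with gains that couple rotation and translation, or with a rule tailored to the markers. We therefore consider arbitrary continuous updates $T_+=U_i(T,y)$, where $y$ is the measured position of marker $i$. The maps $U_i$ may depend on the whole marker set. We call such a rule *admissible* if it has two properties.

1. *It locks onto a marker shown alone.* We have $U_i(T,Tx_i)=T$, and iterating $T\mapsto U_i(T,y)$ drives $Tx_i$ to $y$, uniformly for initial $(T,y)$ in compact sets.
2. *It is coordinate-free.* Let $S$ be an isometry of $\mathbb R^3$ that permutes the markers, with $Sx_i=x_j$. Let $A$ be any isometry with the same determinant. Then
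$$U_j(ATS^{-1},Ay)=A\,U_i(T,y)\,S^{-1}.$$

The second property includes reflections. It says that the rule has no preferred frame, handedness or numbering of the markers.

The recentred version is admissible when $4\gamma\max_i|x_i|^2<\eta$. Property 2 follows from the transformation law of the cross product. Property 1 holds because one step multiplies the norm of the residual of the observed marker by at most $1-\eta+4\gamma|x_i|^2$.

In the next two propositions, the markers are the vertices of a regular $n$-gon of radius one. An *$M$-sweep* goes once around the polygon, in either direction, and shows each vertex $M$ times in a row.

### 3.2 Results

**Proposition 2** *Consider any admissible rule on the regular $n$-gon, or any of the three gradient versions with any $\gamma$. For every $\varepsilon>0$, there are an integer $M$ and a pose $T^*$ such that the estimator started at the identity behaves as follows. Its initial translation error is less than $2$, its rotation error is within $\varepsilon$ of $2\pi/n$, and its rotation never changes under repeated $M$-sweeps in one direction.*

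This is proved in Appendix B. Let $\Theta_n$ be the supremum of the angles $\theta_0$ with the following property: every set of $n$ markers in the unit ball has an admissible rule that converges under every fair schedule, from all starts with rotation error at most $\theta_0$ and translation error at most $2$. Propositions 1(a) and 2 give its value.

**Corollary 1** *For every $n\ge3$, $\Theta_n=2\pi/n$.*

Proposition 2 uses one special start. For the recentred version, failure above the threshold is also widespread. Let $\nu$ be the unit normal of the polygon, regarded as a pure quaternion, and take $T^*$ to be the identity. Write the quaternion of $R$ as $Z+Y$, with $Z\in\operatorname{span}(1,\nu)\cong\mathbb C$ and $Y$ in the plane of the polygon. When $Z\neq0$, the *twist* of $R$ about $\nu$ is $\psi=2\arg Z \bmod 2\pi$.

**Proposition 3** *Fix $\eta\in(0,1]$, and let $\mathcal K$ be a compact set of poses with $Z\ne0$ and $\alpha<\psi<2\pi-\alpha$. There are $M$, $C$ and $\gamma_0>0$ such that the following holds for the recentred version on the regular $n$-gon with $0<\gamma<\gamma_0$. For each start in $\mathcal K$, some sequence of $M$-sweeps keeps the rotation error above $\pi-C\gamma$ from some time on.*

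This is proved in Appendix C.

### 3.3 Discussion

The twist of a uniformly random rotation is uniform. As $\gamma\to0$, Proposition 3 therefore covers a fraction of all initial orientations that approaches $1-2/n$. These estimates are driven almost to a half-turn, although all markers are seen equally often and with bounded gaps. The directions of the sweeps depend on the start, and we do not claim that the periodic orbit of Proposition 2 is attracting.

For three markers, as in the tracking experiment of [5], the threshold is $120^\circ$. For a ring of 36 markers it is $10^\circ$. The limit concerns estimators that store only a pose. For a body at rest, one can escape it by storing the last measured position of each marker.

## 4 Euler angles

### 4.1 Description

Hersch et al. suggest that the Rodrigues vector is better suited to this estimation problem than Euler angles. Arbitrary occlusion separates the two quantitatively, even near the identity, where both charts are regular.

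Let $m=\lfloor n/6\rfloor$. Take the $2m-1$ points $(1,j/m^2,0)$ and $(1,0,j/m^2)$ with $0\le j<m$. Add the $4m$ points $-(0,y,z)$, where $(y,z)$ lies on the boundary of $[0,1]^2$ and both coordinates are multiples of $1/m$. Complete the set to $n$ markers with further points of the unit ball, and centre it.

The differences between these markers include $4m^2$ equally spaced points on the boundary of the square $\{1\}\times[0,1]^2$.

### 4.2 Results

**Proposition 4** *There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$, for the markers above and $T^*$ the identity. There is a nonempty open set of starts, with rotation error at most $C/n^2$ and translation error less than $1$, such that for every $\eta\in(0,1]$ and all sufficiently small $\gamma$, the Euler version fails to converge from each of them under some fair schedule.*

This is proved in Appendix D.

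### 4.3 Discussion

On the same data, Proposition 1(b) gives convergence of the original version from errors up to $2\pi/n-O(n^{-3})$.

The difference comes from a holonomy, similar to the one that drives the Prytz planimeter [3]. Showing two markers alternately aligns the axis of the error with the line through them. With about $n^2$ pairs available, the schedule can lead this axis around a loop in tiny increments, which dissipate very little. In Euler coordinates, the error returns from the loop with a different size. In Rodrigues coordinates, the function $\Phi$ of Appendix A rules out such a gain.

## 5 Conclusion

When markers arrive one at a time in an arbitrary fair order, the best rotation error that an admissible rule can be guaranteed to correct is $2\pi/n$. IERBT with a small rotation step attains this threshold once it is recentred. Its original form attains it asymptotically when started at the identity, and its Euler form does not attain even this order of magnitude near a true pose at the identity. These results concern exact measurements of a body at rest, and they do not give the largest usable rotation step.

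## A Proof of Proposition 1

Replace $x_i$ by $R^*x_i$, $t$ by $t-t^*$ and $R$ by $R(R^*)^{-1}$. Then $R$ is the rotation by $\theta$ about a unit axis $e$, and
$$r=p_i-t,\qquad p_i=(I-R)x_i\in e^\perp,\qquad |p_i-p_j|=2\sin(\theta/2)\,|e\times(x_i-x_j)|. \tag{4}$$
Let $J$ be the rotation by $\theta/2$ about $e$. Identifying $e^\perp$ with $\mathbb C$ gives
$$Jp_i=-2\sin(\theta/2)\,e\times Rx_i .$$
The symbol $\partial_\theta$ denotes differentiation at fixed $e$ and $t$, so that $\partial_\theta\ell=-(e\times Rx_i)\cdot r$. Positive constants $c,C$ may change from line to line. They never depend on $\gamma$, on the schedule, or on the scale $s$ introduced below.

### A.1 A measure of the rotation error

We first construct smooth functions $\Phi(R)$ and $\mu(R)>0$, with $\Phi(I)=0$, such that a step with marker $i$ and bounded residual satisfies, for small $\gamma$,
$$|R_+-R|\le C\gamma|r|,\qquad \Phi(R_+)-\Phi(R)=-\gamma\,a_i\cdot r+O(\gamma^2|r|^2),\qquad a_i=\mu Jp_i. \tag{5}$$

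In case (a), take $\Phi=1-\cos(\theta/2)$ and $\mu=1$. Then (5) follows from (2).

In case (b), let $(w,b)$ and $(w^*,b^*)$ be the quaternions of the estimated and true rotations before the replacement above. For $\theta\le\alpha$ we have $w\ge\cos\alpha>0$ and $\cos(\theta/2)=ww^*+b\cdot b^*$. With $E(v)=\exp(v^2/2)$, put
$$\Phi=E(w^*)-E(w)\cos(\theta/2)+w^*\int_{w^*}^{w}E(v)\,dv .$$
As $\theta$ varies, $(w,b)$ moves at speed $1/2$ along a great circle through $(w^*,b^*)$. Using this and $\nabla_bw=-b/w$, we get
$$\nabla_b\Phi=E(w)\big(\cos(\theta/2)\,b-b^*\big)=2E(w)\sin(\theta/2)\,\partial_\theta b .$$
Thus $\nabla_b\Phi\cdot\nabla_b\ell=2E(w)\sin(\theta/2)\,\partial_\theta\ell$, which gives (5) with $\mu=E(w)$. The optional damping of the step by $w$, advised in [5], only multiplies $\mu$ by $w$.

Also $\partial_\theta\Phi=2E(w)\sin(\theta/2)|\partial_\theta b|^2$. Since $w^2\le4|\partial_\theta b|^2\le1$ and $wE(1)\le E(w)\le E(1)$, integration gives
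$$(\cos\alpha)^3\sin^2(\theta/4)\le\frac{\Phi}{2E(1)}\le\sin^2(\theta/4).$$

Set $u=\sqrt\Phi$. In both cases, using (3) in case (b), we can choose $\theta_1\in(\theta_0,\alpha)$ so that
$$s_0:=\max_{\theta\le\theta_0}u<u_1:=\min_{\theta=\theta_1}u .$$
The function $\partial_\theta\Phi/\theta$ is smooth and positive on $[0,\theta_1]\times S^2$. Hence so are $u/\theta$ and $\partial_\theta u$, and we may use the coordinates
$$z=(u,e)\in K=[0,u_1]\times S^2 .$$
The functions $p_i/u$ and $a_i/u$ are smooth on $K$. Moreover, $u$ is a Lipschitz function of $R$, because $|d\Phi|\le Cu$.

In case (b), all bounds on these functions and their derivatives are uniform over the compact set of allowed $R^*$. So are all the constants below.

### A.2 Potentials for the markers

**Lemma 1** *There are smooth functions $h_i$ on $[0,\theta_1]\times S^2$ such that $V_i=\mu\theta^2h_i$ satisfies*
$$a_i\cdot(p_i-p_j)\ge V_i-V_j+c|p_i-p_j|^2\qquad\text{for all }i,j. \tag{6}$$

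*Proof* Put $\hat p_i=p_i/\theta$, extended smoothly to $\theta=0$. It suffices to obtain
$$J\hat p_i\cdot(\hat p_i-\hat p_j)\ge h_i-h_j+c|\hat p_i-\hat p_j|^2. \tag{7}$$

Every closed chain $v_0,\dots,v_m=v_0$ in $e^\perp\cong\mathbb C$ with $m\le n$ satisfies
$$\sum_{j=1}^m Jv_j\cdot(v_j-v_{j-1})\ge\kappa\sum_{j=1}^m|v_j-v_{j-1}|^2,\qquad\kappa=\frac{\sin(\pi/n-\theta_1/2)}{2\sin(\pi/n)}>0 .$$
Indeed, the discrete Fourier transform diagonalizes both sums, and both vanish on the constant mode. On the mode of frequency $\omega=2\pi l/m$, with $0<l<m$, their ratio is
$$\tfrac12\big(\cos(\theta/2)+\sin(\theta/2)\cot(\omega/2)\big).$$
This is at least $\kappa$, because $|\cot(\omega/2)|\le\cot(\pi/n)$.

Fix a point $(\theta,e)$. Give the edge $j\to i$ of the complete directed graph the weight $J\hat p_i\cdot(\hat p_i-\hat p_j)-\kappa|\hat p_i-\hat p_j|^2$. There is no negative cycle. The shortest-path distances $H_i$ from one vertex therefore satisfy (7) at this point, with constant $\kappa$.

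Group the markers whose $\hat p_i$ coincide at this point. Each group lies on a line and has a common value of $H_i$. Choose a representative $o$ in each group, and for $i$ in that group define, near the point,
$$h_i=H_i+\tfrac12J(\hat p_i+\hat p_o)\cdot(\hat p_i-\hat p_o).$$
Within a group, $\hat p_i=\hat p_o+\sigma_iv$, with constants $\sigma_i$ and a common vector $v(\theta,e)$. Substitution gives
$$J\hat p_i\cdot(\hat p_i-\hat p_j)-h_i+h_j=\tfrac12\cos(\theta/2)|\hat p_i-\hat p_j|^2\ge\kappa|\hat p_i-\hat p_j|^2 .$$
Between different groups, (7) holds nearby with constant $\kappa/2$, by continuity. Since (7) is preserved by convex combinations of the $h_i$, a partition of unity completes the proof. □

The rotation moves between observations, so we need a version of (6) that compares two different rotations. This takes care when $e$ is nearly parallel to some $x_i-x_j$, because the last term of (6) is then almost zero. Define
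$$\mathcal D=\Big\{\frac{x_i-x_j}{|x_i-x_j|}:i\ne j\Big\},\qquad\delta(z)=\min_{i\ne j}|p_i(z)-p_j(z)| .$$
Take $\varepsilon\le1/2$ with $(1+\varepsilon)s_0<u_1$. For $0<s\le s_0$, consider the *shell*
$$\Sigma_s=\{(u,e):|u-s|\le\varepsilon s\},$$
with the metric $du^2+s^2|de|^2$. The functions $p_i$, $a_i$ and $\delta$ are Lipschitz on $\Sigma_s$, uniformly in $s$. By (4), $\delta\ge cs\operatorname{dist}(e,\mathcal D)$ there.

**Lemma 2** *For a sufficiently small fixed $\varepsilon$, every shell carries functions $W_i$ with $|W_i|\le Cs^2$ and the following property. For all $i,j$, equal or not, and all $z,z'\in\Sigma_s$ at distance $L$,*
$$a_i(z)\cdot\big(p_i(z)-p_j(z')\big)\ge W_i(z)-W_j(z')+c|p_i(z)-p_j(z')|^2-CL\big(\delta(z)+L\big). \tag{8}$$

*Proof* Consider the one-forms
$$\beta_i=a_i\cdot dp_i-dV_i=uA_i\,du+u^2B_i\cdot de,$$
where $A_i$ and $B_i$ are smooth on $K$.

Suppose that $x_i-x_j$ is parallel to $e_0\in\mathcal D$. At the points $(u,e_0)$ we have $p_i=p_j$ and $a_i=a_j$, and (6) in both orders gives $V_i=V_j$. The nonnegative function $a_i\cdot(p_i-p_j)-V_i+V_j$ thus vanishes at these points, and so does its differential. That differential is $\beta_i-\beta_j$. Hence $\beta_i=\beta_j$ at all points $(u,e_0)$.

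For $e_0\in\mathcal D$, put
$$F_i^{e_0}(u,e)=\int_s^u vA_i(v,e_0)\,dv+u^2B_i(u,e_0)\cdot(e-e_0).$$
Then $dF_i^{e_0}=\beta_i$ at the points $(u,e_0)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Define
$$W_i=V_i+\sum_{e_0\in\mathcal D}\chi\big(|e-e_0|/\varepsilon\big)F_i^{e_0}.$$

For small $\varepsilon$, the cutoffs have disjoint supports. On each support, $|F_i^{e_0}|\le C\varepsilon s^2$, with $C$ independent of $\varepsilon$. If $x_i-x_j$ is parallel to $e_0$, then $F_i^{e_0}=F_j^{e_0}$. Otherwise $|p_i-p_j|\ge cs$ on that support. We can therefore fix $\varepsilon$ so that (6) holds for the $W_i$, with half the constant.

The form $a_j\cdot dp_j-dW_j$ can be written $sA'\,du+s^2B'\cdot de$, where $A'$ and $B'$ are Lipschitz in $e$ uniformly in $s$, and vanish for $e\in\mathcal D$. Its norm is thus at most $C\delta$. Integrating along a shortest path from $z'$ to $z$ gives
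$$a_j(z)\cdot\big(p_j(z)-p_j(z')\big)=W_j(z)-W_j(z')+O\big(L(\delta(z)+L)\big).$$

The left side of (8) is the sum of this quantity, of $a_i(z)\cdot(p_i(z)-p_j(z))$, and of
$$\big(a_i(z)-a_j(z)\big)\cdot\big(p_j(z)-p_j(z')\big)=O\big(L\,|p_i(z)-p_j(z)|\big).$$
Apply (6), for the $W_i$, to the second quantity. Absorb the third into the quadratic term, at a cost $CL^2$. Finally use $|p_i(z)-p_j(z')|^2\le2|p_i(z)-p_j(z)|^2+CL^2$. This gives (8). □

### A.3 Dissipation in a shell

Choose $C_0$ with $|p_i|\le C_0u$ on $K$, and let $B=\max(4C_0,D/s_0)$.

**Lemma 3** *Let $z_0,\dots,z_{N-1}$ be consecutive iterates in $\Sigma_s$ with $|t_k|\le Bs$, and put $S=\sum_{k<N}|r_k|^2$. For small $\gamma$, with constants independent of $N$,*
$$\Phi(z_N)-\Phi(z_0)\le-c\gamma S+C\gamma s^2. \tag{9}$$

*Proof* Both $u$ and $\theta e$ are Lipschitz in $R$. By (5), consecutive iterates in the shell are therefore at distance at most $C\gamma|r_k|$. Write $\delta_k=\delta(z_k)$. We first show that
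$$\sum_{k<N}\delta_k|r_k|\le C(S+s^2). \tag{10}$$

Split the time interval into *runs*, which are maximal intervals showing a single marker. After step $k$, the residual of marker $i_k$ has norm at most $(1-\eta/2)|r_k|$. In a run starting at time $m$, we therefore have $\sum|r_k|\le C|r_m|$ and $\delta_k\le\delta_m+C|r_m|$. If $m>0$, then
$$\delta_m\le|p_{i_m}(z_m)-p_{i_{m-1}}(z_m)|\le|r_m|+|r_{m-1}|. \tag{11}$$
Such a run contributes at most $C(|r_m|^2+|r_{m-1}|^2)$. The first run contributes at most $Cs^2$. This proves (10).

Now put $P_k=p_{i_k}(z_k)$, $G_k=W_{i_k}(z_k)$ and $\lambda_l=\eta(1-\eta)^{l-1}$, with $0^0=1$. Solving (1) gives
$$r_k=\sum_{l=1}^k\lambda_l(P_k-P_{k-l})+(1-\eta)^k(P_k-t_0),$$
which is a convex combination. Let $L_{k,l}=\gamma\sum_{m=k-l}^{k-1}|r_m|$. Lemma 2 and convexity of the squared norm yield
$$a_{i_k}(z_k)\cdot r_k\ge c|r_k|^2+\sum_{l=1}^k\lambda_l\Big(G_k-G_{k-l}-CL_{k,l}(\delta_k+L_{k,l})\Big)-C(1-\eta)^ks^2 .$$

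We sum over $k<N$. For fixed $l$, the terms $G_k-G_{k-l}$ telescope to $O(ls^2)$, and $\sum_kL_{k,l}^2\le\gamma^2l^2S$. Since $\delta$ is Lipschitz,
$$\delta_kL_{k,l}\le\gamma\sum_{m=k-l}^{k-1}\delta_m|r_m|+CL_{k,l}^2 .$$
By (10), the first term on the right sums over $k$ to at most $C\gamma l(S+s^2)$. As $\sum_l\lambda_ll^2<\infty$, we obtain
$$\sum_{k<N}a_{i_k}(z_k)\cdot r_k\ge(c-C\gamma)S-Cs^2 .$$
Together with (5), this proves (9). □

### A.4 Convergence

Suppose that, at some time,
$$u\le s\quad\text{and}\quad|t|\le Bs. \tag{12}$$
This holds initially with $s=s_0$.

*The error never rises above the shell.* As long as $u\le(1+\varepsilon)s$, we have $|p_i|\le3Bs/8$. Then (1) preserves $|t|\le Bs$, and one step changes $u$ by at most $C\gamma s\le\varepsilon s$. Every stay in the shell therefore begins with $u\le s$. By (9), during the stay and one step after it,
$$u^2\le(1+C\gamma)s^2<(1+\varepsilon)^2s^2 .$$

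*No stay in the shell is infinite.* Otherwise (9) would give $r_k\to0$. By fairness there are infinitely many runs. Consider three consecutive runs, showing markers $j$, $i$ and $l$. By (11) and (4), $e\times(x_i-x_j)$ tends to zero at the start of the middle run, and $e\times(x_l-x_i)$ tends to zero at its end. The displacement of $e$ during the run also tends to zero. Since $\mathcal D$ is finite, $x_j$, $x_i$ and $x_l$ are aligned for all late triples of runs. Consecutive runs show distinct markers, so all markers shown from some time on lie on one line. This contradicts fairness.

It follows that $u<(1-\varepsilon)s$ at arbitrarily late times. By (1), also $\limsup|t|\le3Bs/8<B(1-\varepsilon)s$. Hence (12) holds at a later time with $(1-\varepsilon)s$ in place of $s$. None of the conditions on $\gamma$ depends on $s$, so induction gives $u\to0$ and $t\to0$. □

## B Proof of Proposition 2

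We first show that every rule in the statement has a *radial property*. If the residual is $r=sRx_i$ with $s$ real, then the rotation is unchanged and the new residual is $g(s)Rx_i$. Here $g$ is continuous and independent of $i$ and $T$, and its iterates $g^M$ tend to zero locally uniformly.

For a gradient version, the derivative of $\ell$ in any rotation parameter is $-s\,Rx_i\cdot\partial(Rx_i)=0$. The property holds with $g(s)=(1-\eta)s$.

For an admissible rule, Property 2 with $S=\mathrm{Id}$ shows that the update is $TG(s)$, where $G(s)=U_i(\mathrm{Id},(1+s)x_i)$. The polygon is preserved by the reflection in its own plane, and by the reflection in the plane spanned by $x_i$ and $\nu$. By Property 2, $G(s)$ commutes with both. Its translation is therefore parallel to $x_i$, and its rotation is diagonal in the frame $(x_i,\nu\times x_i,\nu)$, with entries $\pm1$. Since $G$ is continuous and $G(0)=\mathrm{Id}$, this rotation is the identity. The rotational symmetry of the polygon makes $g$ independent of $i$, and Property 1 gives $g^M\to0$.

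Take $T^*=\mathrm{Id}$ for the moment. Identify the plane of the polygon with $\mathbb C$ and its vertices with the powers of $\zeta=\exp(\mathrm i\alpha)$. Consider an estimate that rotates about $\nu$ and acts on this plane as $z\mapsto\exp(-\mathrm i\theta)z+t$.

Suppose that the residual of vertex $\zeta^j$ is $s\exp(-\mathrm i\theta)\zeta^j$. After this vertex has been shown $M$ times, the residual of $\zeta^{j+1}$ is
$$g^M(s)\exp(-\mathrm i\theta)\zeta^j+\big(1-\exp(-\mathrm i\theta)\big)\zeta^j(\zeta-1).$$
It equals $s\exp(-\mathrm i\theta)\zeta^{j+1}$ exactly when
$$(1+s)\zeta-\big(1+g^M(s)\big)=\exp(\mathrm i\theta)(\zeta-1). \tag{13}$$
Any real solution $(s,\theta)$ of (13) thus gives an orbit whose rotation never changes.

As $M\to\infty$, the difference between the squared moduli of the two sides of (13) tends locally uniformly to $s(s-\bar s)$, where $\bar s=2\cos\alpha-2\neq0$. By the intermediate value theorem, it has zeros $s_M\to\bar s$. Since $(1+\bar s)\zeta-1=\zeta(\zeta-1)$, the corresponding angles satisfy $\theta_M\to\alpha$. The initial translation is $1-(1+s_M)\exp(-\mathrm i\theta_M)$, whose modulus tends to $|\zeta-1|<2$.

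Finally, compose both the estimate and $T^*$ on the left with the inverse of the initial estimate. This preserves radial residuals and both errors, and makes the start the identity. □

## C Proof of Proposition 3

We use a decomposition that is valid for every gradient version with $T^*=\mathrm{Id}$. Let $x$ be the marker being shown. Define the running average $\bar x_+=\bar x+\eta(x-\bar x)$, and put
$$d=x-\bar x,\qquad\rho=t-(I-R)\bar x .$$
Then (1) gives
$$r=(I-R)d-\rho,\qquad\rho_+=(1-\eta)\rho+(R_+-R)\bar x_+ . \tag{14}$$
Let every sweep end at the same vertex, and start $\bar x$ at that vertex.

Let $q=Z+Y$ be the quaternion of $R$, and let $\tau=Rx\times r$. For bounded $r$ and small $\gamma$, the update is $q_+=\big(\sqrt{1-4\gamma^2|\tau|^2}+2\gamma\tau\big)q$. In quaternion products, (14) gives
$$\tau q=-rqx-(r\cdot Rx)q=(qd-dq+\rho q)x-(r\cdot Rx)q .$$
Write $\rho=\rho_\parallel+\rho_\perp\nu$, with $\rho_\parallel$ in the plane of the polygon. Vectors in this plane anticommute with $\nu$. The component of $\tau q$ in $\operatorname{span}(1,\nu)$ is therefore
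$$(Z-\bar Z)\,d\,x+\rho_\parallel Zx+\rho_\perp\nu Yx-(r\cdot Rx)Z. \tag{15}$$

Put $\Lambda=|\rho_\parallel|+|\rho_\perp|/|Z|$, which is initially bounded on $\mathcal K$. While $\Lambda$ is bounded, (15) shows that $|Z_+-Z|\le C\gamma|Z|$, and also $|Y_+-Y|\le C\gamma$. For $v$ in the plane, the normal component of $Rv$ is $Yv\bar Z-ZvY$, so it changes by $O(\gamma|Z||v|)$ in one step. By (14),
$$\Lambda_+\le(1-\eta/2)\Lambda+C\gamma$$
for small $\gamma$. By induction, $Z$ never vanishes and $\Lambda_k\le(1-\eta/2)^k\Lambda_0+C\gamma$ for all $k$.

Dividing (15) by $Z$ and taking the argument of $Z_+/Z$, we obtain
$$\psi_+-\psi=4\gamma\big[(1-\cos\psi)\,\nu\cdot(d\times x)-\sin\psi\;d\cdot x\big]+O(\gamma\Lambda+\gamma^2).$$
Over the $M$ steps spent on a vertex $x$ after the vertex $x'$, the vectors $d$ sum to $(x-x')/\eta+O((1-\eta)^M)$. One sweep thus changes $\psi$ by
$$\pm\frac{16n\gamma}{\eta}\sin\frac\alpha2\,\sin\frac\psi2\,\sin\frac{\psi\mp\alpha}2+O\big(\gamma(1-\eta)^M\big)+O_M(\gamma\Lambda+\gamma^2), \tag{16}$$
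where the upper signs are for a clockwise sweep.

Choose a compact interval in $(\alpha,2\pi-\alpha)$ whose interior contains $\pi$ and all the initial twists. Sweep clockwise if $\psi<\pi$, and counterclockwise otherwise. On this interval, the main term of (16) points towards $\pi$ and has size at least $c\gamma$.

Fix $M$ so that the first error term is below $c\gamma/4$. For small $\gamma$, the second is also below $c\gamma/4$ after a number of steps that does not depend on $\gamma$. During those steps $\psi$ moves by $O(\gamma)$. From then on, each sweep moves $\psi$ in the direction of $\pi$ by an amount between $c\gamma/2$ and $C\gamma$.

Eventually $|\psi-\pi|\le C\gamma$ at all times. Since $\cos(\theta/2)=|\operatorname{Re}Z|\le|\cos(\psi/2)|$, we have $\theta\ge\pi-|\psi-\pi|$, and the claim follows. □

## D Proof of Proposition 4

*Two markers.* Show $x_i$ and $x_j$ alternately, and let $v=x_i-x_j$. In (14), $d$ approaches the alternating values $\pm v/(2-\eta)$ geometrically, and $\rho=O(\gamma+(1-\eta)^k)$ after $k$ steps. Two consecutive steps therefore change $\varphi$ by
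$$-\frac{\gamma}{2-\eta}\nabla f_v(\varphi)+O\big(\gamma^2+\gamma(1-\eta)^k\big),\qquad f_v=\tfrac12|(I-R)v|^2=2\sin^2(\theta/2)\,|e\times v|^2 .$$
By Gronwall's inequality, as $\gamma\to0$ the iterates follow the flow $\dot\varphi=-\nabla f_v$, uniformly over bounded flow times and the compact sets of starts used below.

We now study these flows for small $|\varphi|$ and $1\le|v|\le\sqrt3$. In this part, all constants are absolute. The gradient of $f_v$ on the rotation group has norm $|Rv\times v|$, so $|\nabla f_v|^2\ge cf_v$. Along the flow, $f_v$ therefore decays exponentially, the path has length at most $C\sqrt{f_v(0)}$, and $\int f_v\le Cf_v(0)$.

The Baker–Campbell–Hausdorff formula gives $\theta e=\varphi-Q(\varphi)+O(|\varphi|^3)$, where
$$Q(\varphi)=\tfrac12(\varphi_2\varphi_3,\,-\varphi_1\varphi_3,\,\varphi_1\varphi_2).$$
In Euler coordinates, the vector field $X=\theta\,\partial_\theta$ is thus
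$$X=\varphi+Q(\varphi)+O(|\varphi|^3),\qquad\text{and}\qquad X\cdot\nabla f_v=\theta\cot(\theta/2)f_v\in[0,2f_v]. \tag{17}$$

*One loop.* Let $N=4m^2$. List the marker differences of Section 4.1 as $v_0,\dots,v_N=v_0$, going around the square in either direction from $v_0=(1,0,0)$. Call a nonzero $\varphi$ *prepared* if
$$\sqrt{f_{v_0}}\le|\varphi|/N\quad\text{and}\quad e\cdot v_0\ge0 .$$
Start from a prepared $\varphi$ with small norm $\sigma$. Follow the flows of $f_{v_1},\dots,f_{v_N}$ in turn, each for the same time.

While $|\varphi|\le2\sigma$, replacing $v_l$ by $v_{l+1}$ changes $\sqrt f$ by at most $C\sigma/N$. If the time per stage is a large enough absolute constant, then by induction every stage begins with $\sqrt f\le C\sigma/N$ and ends with $\sqrt f\le\sigma/(4N)$. The whole path has length $O(\sigma)$, and by (17) it satisfies $\int|X\cdot d\varphi|=O(\sigma^2/N)$. At every moment of the loop, therefore,
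$$\tfrac12\big(|\varphi|^2-\sigma^2\big)=-\int Q\cdot d\varphi+O(\sigma^4+\sigma^2/N). \tag{18}$$
In particular $|\varphi|=\sigma(1+O(\sigma+1/N))$. For small $\sigma$ and large $N$, this justifies the assumption $|\varphi|\le2\sigma$.

During stage $l$ we have $|e\times v_l|=O(1/N)$, so by continuity $e=v_l/|v_l|+O(1/N)$. Let $\Omega$ be the radial projection of the square onto the unit sphere. The path $\varphi/\sigma$ has bounded length, and it stays within $O(\sigma+1/N)$ of a parametrization of $\partial\Omega$. By integration by parts, the integrals of $Q$ along these two curves differ by $O(\sigma+1/N)$. Since $\operatorname{curl}Q=(\varphi_1,0,-\varphi_3)$, Stokes' theorem gives
$$\oint_{\partial\Omega}Q\cdot de=\int_\Omega(e_1^2-e_3^2)\,dA=:H>0 .$$
By (18), the loop changes $|\varphi|^2$ by
$$\pm2H\sigma^3+O(\sigma^4+\sigma^2/N), \tag{19}$$
where the sign is selected by the direction of the loop.

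*Repeating the loop.* Put $s=C_1/N$, with $C_1$ a large absolute constant, and then take $N$ large. For $\sigma\in[s,4s]$, the first term of (19) dominates, and $|\varphi|$ changes by less than ten percent. Choose the direction that increases $|\varphi|$ if $\sigma\le2s$, and the other direction otherwise. The loop then ends with $s<|\varphi|<4s$ and with both conditions for being prepared satisfied strictly. The margins are uniform over all prepared starts with $\sigma\in[s,4s]$.

For sufficiently small $\gamma$, the discrete algorithm has the same property from all such starts with $|t|\le1$. The bound on $t$ is preserved by (1), because $|(I-R)x_i|\le1$ for large $N$. Showing every marker once before each loop changes $\varphi$ by only $O(\gamma)$, and it makes the schedule fair.

The loops can thus be repeated forever, with $|\varphi|\ge s$ at the end of each. The allowed starts contain a nonempty open set with $|t|<1$, and their rotation errors are $O(1/N)=O(n^{-2})$. □
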